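# The Hiding Number: How Large a Latent State Must Be in Multi-View Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view reinforcement learning looks for a recurrent latent state that is small, sufficient for control, and robust to missing views. In this paper, we determine how small such a state can be, for every sensor and in the worst case over the dynamics. The answer is the *hiding number* of the sensor: the largest $N$ such that one of $N$ secrets can be kept from it for about $N$ steps. Up to polylogarithmic factors, this number equals the number of latent bits needed for near-optimal control. Under the non-uniform Exponential Time Hypothesis, it also equals the logarithm of the planning time. The proof rests on a higher-order filter stability theorem that needs neither mixing nor observability. We then compute the hiding number in several settings. With $V$ views missing at a constant rate, the latent state may need exponentially many bits in $V$, and we find the exact exponent for a range of rates and alphabets. For $\gamma$-observable POMDPs, we lower the exponent of the planning time from $\tilde O(\gamma^{-2})$ to $\tilde O(\gamma^{-1})$, matching the known lower bound in its power of $\gamma$.

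## 1. Introduction

An agent with many sensors rarely receives all of their readings at once. Even if the complete set of views determines the state, the agent has to remember the past when some of them drop out. Hwang et al. (2023) address this with a recurrent encoder that fuses the available views with the previous latent state. They ask for a latent state that is minimal, sufficient for control, and robust to missing views, at a cost linear in the number of views.

Whether such a state exists is a question that comes before any training objective. Two constructions are standard. One stores the belief, which takes a number for every plausible state. The other stores a window of observations long enough for the filter to forget its prior. Either can be very large, and neither tells us what is necessary.

In this paper, we show that the necessary size is a secrecy parameter of the sensor. Suppose that the environment writes a secret into the state and re-encodes it at random at each step, while the agent eavesdrops through its views. If one of $N$ secrets can survive for $N$ steps, then some task forces the agent to remember $\Omega(N)$ bits. Our main result is the converse. If no such code exists, then under *every* dynamics the entire belief can be tracked with $\tilde O(N)$ bits.

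This gives a necessary and sufficient condition on the sensor for a small latent state and, under a standard hypothesis, for quasipolynomial planning. The optimal size can be far below both standard constructions. Take $V$ views, each showing one eight-valued coordinate of the state and missing with probability $1/2$. A typical observation leaves about $2^{1.5V}$ candidate states, and forgetting can take $2^V$ steps. The optimal latent state has about $2^{0.418V}$ bits.

## 2. Related Work

**Missing views.** Product-of-experts encoders (Wu & Goodman, 2018) accept any subset of views, and Hwang et al. (2023) extend this type of fusion to control. Their sufficiency analysis concerns complete views and does not bound the size of the latent state. Wendland et al. (2026) study learning in MDPs with missing state features.

**Filter stability and planning.** The closest work is Golowich et al. (2022), which uses the observability condition of Even-Dar et al. (2007). They prove that a window of length $\tilde O(\gamma^{-2})$ suffices in a $\gamma$-observable POMDP, which gives quasipolynomial planning. Their hardness result has exponent proportional to $\gamma^{-1}$. Observability is sufficient but not necessary, and our bounds apply to every sensor. Dobson et al. (2026) give quasipolynomial planning for decodable POMDPs. Sharan et al. (2018) bound the average error of predicting observations by telescoping an entropy. We telescope the entropy of a variable that changes at every step.

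**Compressed information states.** A small cover of the reachable beliefs (Hsu et al., 2007), or an approximate information state (Subramanian et al., 2022), yields a near-optimal policy. We use this standard step, and determine when such an object exists. Kutay et al. (2026) give memory lower bounds for a given POMDP through decision witnesses.

**Secrecy and spectra.** Our codes are wiretap codes with a noiseless main channel (Wyner, 1975). For erasures we use coset coding (Ozarow & Wyner, 1984), with a leakage exponent familiar from privacy amplification (Hayashi, 2011). Our lower bounds place two known reductions inside such a code: the index problem (Kremer et al., 1999) and satisfiability for unobserved MDPs (Papadimitriou & Tsitsiklis, 1987). Extracting disjointly supported distributions from many slow modes is analogous to the higher-order Cheeger inequality (Lee et al., 2014).

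## 3. Background

**Sensors.** Let $\mathcal S$ be a set of $S$ states. In a multi-view POMDP, the state emits $V$ views and a random subset of them is missing. We write $y\in\mathcal Y$ for the available views together with their identities. The *sensor* is the kernel $W(y\mid s)$. Our general results hold for any kernel between finite sets.

**Tasks.** A *task for $W$* is a POMDP with horizon $H$, finite action set $\mathcal A$, and states $(s,c)\in\mathcal S\times\{0,1\}$. At step $t$ the agent sees $y_t\sim W(\cdot\mid s_t)$ and the *cue* $c_t$, a visible bit such as a command. The initial law, the transitions $T_t$, and the rewards $r_t\in[0,1]$ are arbitrary, and the last two may depend on $t$. Rewards are not an additional observation.

A *$B$-bit controller* keeps a latent state $\hat s_t\in\{0,1\}^B$. It draws $(a_t,\hat s_{t+1})$ from any time-dependent kernel of $(\hat s_t,y_t,c_t)$. It is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of that of the best history-dependent policy.

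**Distances.** For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. Let
$$e_R(M)=\min_{\operatorname{rank}\tilde M\le R}\|M-\tilde M\|,\qquad h^2(P,Q)=\tfrac12\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2 .$$
The Hellinger distance $h$ is a metric, with $h^2\le \mathrm{TV}\le\sqrt2\,h$ and $2h^2\le D_{KL}$. Entropy $\mathbb H$ and mutual information $I$ are in nats. The letter $C$ denotes universal constants.

## 4. Method

We first define the hiding number and state the main theorem (Section 4.1). We then give the filter stability result behind it (Section 4.2) and turn that result into an encoder (Section 4.3).

### 4.1. The Hiding Number

**Definition 1.** An *$N$-code* is a list of distributions $\mu_1,\dots,\mu_N$ on $\mathcal S$ with disjoint supports. The least leakage of an $N$-code and the *hiding number* are
$$\lambda_W(N)=\min_{\mu_1,\dots,\mu_N,\ \nu}\ \max_j\, h^2(W\mu_j,\nu),\qquad \operatorname{hid}(W)=\max\{N:\lambda_W(N)\le 1/N\}.$$
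Here $\nu$ ranges over distributions on $\mathcal Y$, and $\lambda_W(N)=1$ for $N>S$.

The function $\lambda_W$ is nondecreasing, and $1\le\operatorname{hid}(W)\le S$. Disjoint supports let the dynamics read the secret $j$ from the state. Leakage $\lambda$ keeps the secret from the agent for about $1/\lambda$ steps.

We use the non-uniform Exponential Time Hypothesis (ETH) in the following form (cf. Impagliazzo et al., 2001): for some $c>0$ and all large $n$, 3SAT with $n$ clauses requires circuits of size $2^{cn}$.

**Theorem 1.** Let $W$ be any sensor and $N=\operatorname{hid}(W)$.

1. **Sufficiency.** For every task and $\varepsilon\in(0,1)$, there is a deterministic recurrent encoder, independent of the rewards, with
$$B\le C\,N\,\ln^6(2SH/\varepsilon)\,\ln(2|\mathcal Y||\mathcal A|)$$
bits. Under every policy and at every step, it recovers the belief with expected $\ell_1$ error at most $\varepsilon$. Some $\varepsilon$-optimal controller uses only this latent state. For rational inputs, that controller and an $\varepsilon$-approximation of the optimal value can be computed in time $2^{O(B)}\operatorname{poly}(\text{input length})$.

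2. **Necessity.** If $N\ge400$, there is a task with two actions, $H\le N$, and total reward in $[0,1]$, for which every $\frac14$-optimal controller has at least $N/12800$ bits.

3. **Planning.** Assume non-uniform ETH. There is a constant $\varepsilon_0>0$ such that the following holds if $N\ge C$. Every circuit that approximates the optimal value within $\varepsilon_0$, on all tasks for $W$ with two actions, $H\le N$, and rational entries of $O(\ln S)$ bits, has size at least $\exp(N/\ln^C N)-S^C$.

*Proof.* Sections B and C of the supplementary material. □

For $V$ views over a fixed alphabet, $\ln|\mathcal Y|=O(V)$. Part 1 therefore gives a latent state of size linear in $V$, up to the hiding number and logarithmic factors. Under non-uniform ETH, parts 1 and 3 give a dichotomy: a family of rational sensors admits quasipolynomial planning exactly when its hiding number is polylogarithmic in the size of the sensor table.

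### 4.2. Connection to Filter Stability

Consider a POMDP on $\mathcal S$ with sensor $W$. For a window $w=(y_1,a_1,\dots,y_k,a_k)$, let $\pi(w)$ be the product of the action probabilities of a policy $\pi$. With column-stochastic transition matrices $T_{t,a}$, the transfer matrix of $w$ is
$$M_w=T_{k,a_k}\operatorname{diag}W(y_k\mid\cdot)\ \cdots\ T_{1,a_1}\operatorname{diag}W(y_1\mid\cdot).$$
The Bayes filter maps $b$ to $M_wb/\|M_wb\|$. For every vector or matrix $X$,
$$\sum_{|w|=k}\pi(w)\|M_wX\|\le\|X\|,\quad\text{with equality if }X\ge0. \tag{1}$$

Filter stability says that $M_w$ is close to rank one for long windows. The next theorem gives the time needed to approach any other rank.

**Theorem 2.** Let $N\ge2$, $0<\lambda\le\lambda_W(N)$, and $L=\lceil C\lambda^{-1}\ln^5(2S/\lambda)\rceil$. For all transitions, all policies, and all $n\ge1$,
$$\sum_{|w|=nL}\pi(w)\,e_{n(N-1)}(M_w)\le S\,2^{-n}. \tag{2}$$
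Conversely, for each $N\le S$ there are action-free dynamics such that, for all $k,R\ge1$,
$$\sum_{|w|=k}e_R(M_w)\ge 1-R/N-\sqrt{8k\lambda_W(N)}. \tag{3}$$

*Proof.* Sections A.2 and C. □

Thus, up to logarithmic factors in both quantities, the filter forgets all but $N$ directions in $1/\lambda_W(N)$ steps.

The proof turns slow forgetting into a code. Each current state has a backward posterior on the initial state. As the secret we take logarithmically many independent samples, or replicas, from that posterior. The replicas identify the posterior, so well-separated posteriors give disjoint codewords. The secret changes at every step, but only to second order, because the backward posteriors evolve by conditional expectation. This keeps the total leakage polylogarithmic.

### 4.3. The Signed-Particle Encoder

Take $N=\operatorname{hid}(W)+1$ and $\lambda=1/N$ in Theorem 2. Put
$$n=\lceil\log_2(12SH^2/\varepsilon)\rceil,\qquad R=n(N-1),$$
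and cut time into blocks of length $nL$. A *particle vector* is a vector $v\in[-1,1]^{\mathcal S}$ with at most $R$ nonzero entries, all multiples of $2^{-n}$. The latent state has three components:

1. the observations and actions $w$ of the last completed block;
2. a particle vector $v$, placed at the start of that block;
3. the observations and actions of the current block so far.

The belief at the start of the current block is decoded as
$$\operatorname{dec}(w,v)=(M_wv)_+/\|(M_wv)_+\|,$$
or as a fixed distribution if the denominator vanishes. In the first block we use the initial law. Inside a block we run the Bayes filter from this belief. When the current block $w'$ ends, the encoder stores $w'$ and a particle vector $v'$ minimizing $\|M_{w'}(\operatorname{dec}(w,v)-v')\|$.

## 5. Case Studies

We compute the hiding number for three kinds of multi-view sensors. The proofs are in Section D.

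### 5.1. Missing Coordinates

**Multi-view observations.** Let $q$ be a prime power and $\mathcal S=\mathbb F_q^V$. Each view shows one coordinate. The set of missing views is independent of the state, and $k$ denotes its random size. With complete views, no memory is needed.

**Theorem 3.** Let $\Phi=\max_{r\ge0}\min\{q^r,\,1/\Pr(k<r)\}$, where $r$ is an integer.

1. For every law of the missing set, $\operatorname{hid}(W)\le4\Phi$. If $q\ge V$, then also $\operatorname{hid}(W)\ge\lfloor\Phi\rfloor$.

2. Suppose that views are missing independently with probability $\eta\in(0,1)$. Let $\rho\in(0,\eta)$ solve $D(\rho\|\eta)=\rho\ln q$, where $D$ is the binary relative entropy. Put $\theta=\rho\ln q$ and $\theta_0=-\frac12\ln(1-\eta+\eta/q)$. Then
$$e^{\theta_0V}/q\le\operatorname{hid}(W)\le O_{q,\eta}(V)\,e^{\theta V}.$$
If $\eta\le\frac12$ and $q\ge7$, then $\operatorname{hid}(W)\ge e^{\theta V}/q$.

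**Results.** At every positive missing rate, some task needs a latent state of size exponential in $V$, whatever the architecture or objective. For $\eta\le\frac12$ and $q\ge7$, the worst-case size over two-action tasks with $H\le S$ is $e^{\theta V}$ up to polynomial factors in $V$. Taking $q=8$ and $\eta=\frac12$ gives the example of Section 1.

### 5.2. Redundant and Observable Views

**Multi-view observations.** Redundant views often narrow the state down to a short list. A different assumption is *$\gamma$-observability*: $\|W(b-b')\|\ge\gamma\|b-b'\|$ for all distributions $b,b'$, where $\gamma\in(0,1]$.

**Theorem 4.**

1. Suppose that from every state, with probability at least $p$, the observation is compatible with at most $K$ states. Then $\lambda_W(N)\ge p/4$ for $N\ge2K$, so $\operatorname{hid}(W)\le\max\{2K,4/p\}$.

2. If $W$ is $\gamma$-observable, then $\operatorname{hid}(W)\le7/\gamma$.

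**Results.** By part 2, an $\varepsilon$-optimal policy for a $\gamma$-observable POMDP can be computed in time
$$(2|\mathcal Y||\mathcal A|)^{O(\gamma^{-1}\ln^6(2SH/\varepsilon))}\operatorname{poly}(\text{input length}).$$
The window bounds of Golowich et al. (2022, Theorems 4.1 and 4.7) have $\gamma^{-2}$ at best in the exponent, and their ETH lower bound (Theorem 6.4) has $\gamma^{-1}$. Up to logarithmic factors, the correct power is therefore $\gamma^{-1}$. Their bound remains better for constant $\gamma$, since it has fewer logarithms.

### 5.3. One View at a Time

**Multi-view observations.** There are binary views $f_1,\dots,f_V:\mathcal S\to\{\pm1\}$. At each step, only one uniformly chosen view is available.

**Theorem 5.** If $\sigma>0$ and $\frac1V\sum_i\langle f_i,x\rangle^2\ge\sigma^2\|x\|_2^2$ for all $x\in\mathbb R^{\mathcal S}$, then $\operatorname{hid}(W)\le4\sqrt S/\sigma$. If $\mathcal S=\{0,1\}^d$ and the views are all the parities, then $\sqrt{S/2}\le\operatorname{hid}(W)\le4\sqrt S$.

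**Results.** For parities, every observation leaves at least $S/2$ candidates. Fixing one bit shows that $\lambda_W(2)\le1/S$, so forgetting can take order $S$ steps. Nevertheless, $\tilde O(\sqrt S)$ bits track the belief under all dynamics, and this is optimal.

## 6. Conclusion

We characterized the size of a latent state that is sufficient for control by a one-step secrecy property of the sensor. The same quantity governs planning time. A small latent state that is robust to missing views exists for all dynamics exactly when few secrets can be hidden from the available views for long.

# Supplementary Material

## A. Rank Analysis of the Filter

**Data generation process.** Fix the transitions, a policy $\pi$, and a law $b$ for the initial state $U=s_1$. Let $F_t=(y_1,a_1,\dots,y_{t-1},a_{t-1})$. The *backward posterior* is
$$Z_t=\Pr(U\in\cdot\mid s_t,F_t).$$
Given the whole trajectory, draw the replicas $J_t\in\mathcal S^m$ from $Z_t^{\otimes m}$.

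### A.1. Background Lemmas

**Lemma 1 (replicas leak little).** For all $m,L\ge1$,
$$\sum_{t=1}^L I(J_t;y_t\mid F_t)\le 1+\ln S+\tfrac12m^2(\ln S)(m\ln S+\ln L).$$

*Proof of Lemma 1.* Given $(s_t,F_t)$, the triple $(y_t,a_t,s_{t+1})$ is independent of $U$. Write $G=(s_{t+1},F_{t+1})$. Then $Z_t$ is also the law of $U$ given $(s_t,G)$. Hence $\mathbb E[Z_t\mid G]=Z_{t+1}$, and
$$\kappa_t:=\mathbb E\,D_{KL}(Z_t\|Z_{t+1})=\mathbb H(U\mid s_{t+1},F_{t+1})-\mathbb H(U\mid s_t,F_t).$$
In particular, $\sum_t\kappa_t\le\ln S$.

For distributions $Z,Z'$, the curve $g(x)=(Z'+x(Z-Z'))^{\otimes m}$ satisfies $\|g''(x)\|\le m^2\|Z-Z'\|^2$ on $[0,1]$. Apply Taylor's formula with $Z=Z_t$ and $Z'=Z_{t+1}$. The linear term has mean zero given $G$. By Pinsker's inequality,
$$\big\|\mathbb E[Z_t^{\otimes m}\mid G]-Z_{t+1}^{\otimes m}\big\|\le\tfrac{m^2}2\,\mathbb E\big[\|Z_t-Z_{t+1}\|^2\mid G\big]\le m^2\,\mathbb E[D_{KL}(Z_t\|Z_{t+1})\mid G].$$

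We can therefore couple $J_t$ and $J_{t+1}$, preserving their laws given $G$, so that they differ with probability $d\le m^2\kappa_t/2$. The binary entropy of $d$ is at most $d\ln L+1/L$, by comparison with the Bernoulli law of mean $1/(L+1)$. Fano's inequality gives
$$\mathbb H(J_{t+1}\mid F_{t+1})-\mathbb H(J_t\mid F_{t+1})\le\mathbb H(J_{t+1}\mid J_t)\le\tfrac1L+\tfrac12m^2\kappa_t(m\ln S+\ln L).$$
We also have $I(J_t;y_t\mid F_t)\le\mathbb H(J_t\mid F_t)-\mathbb H(J_t\mid F_{t+1})$. Combine these two inequalities and sum over $t$. The terms $\mathbb H(J_t\mid F_t)$ telescope, and $\mathbb H(J_1)=\mathbb H(U)\le\ln S$. □

**Lemma 2 (little leakage forces low rank).** Let $N\ge2$, $0<\lambda\le\lambda_W(N)$, and $m=\lceil4608\ln(24S/\lambda)\rceil$. Let $p$ be a distribution on $\mathcal S$, and let $Z^s$ be a distribution on $\mathcal S$ for each $s$. Draw $s\sim p$ and then, independently given $s$, draw $J\sim(Z^s)^{\otimes m}$ and $y\sim W(\cdot\mid s)$. The matrix $P(s,u)=p(s)Z^s(u)$ satisfies
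$$e_{N-1}(P)\le\tfrac14+I(J;y)/\lambda.$$

*Proof of Lemma 2.* Give $\mathcal S$ the pseudometric $d(s,s')=\|Z^s-Z^{s'}\|$. Put $r=1/24$ and $\delta=\lambda/24$. For each value $j$ of $J$, let the *center* $\phi(j)$ maximize $(Z^s)^{\otimes m}(j)$ over $s$. The Bhattacharyya bound gives
$$\Pr(\phi(J)=s'\mid s)\le\big(1-h^2(Z^s,Z^{s'})\big)^m\le e^{-m\,d(s,s')^2/8}.$$
Consequently,
$$\Pr\big(d(s,\phi(J))>r\big)\le Se^{-mr^2/8}\le\delta. \tag{4}$$

Let $p_j$ be the law of $s$ given $J=j$, and let $\epsilon_j$ be its mass outside the closed ball of radius $r$ around $\phi(j)$. Put $\nu=Wp$ and
$$g_j=2\epsilon_j+2h^2(Wp_j,\nu).$$
Since $I(J;y)=\mathbb E\,D_{KL}(Wp_J\|\nu)$, we have $\mathbb Eg_J\le2\delta+I(J;y)$.

Call $j$ *good* if it has positive probability and $g_j<\lambda$. For good $j$ we have $\epsilon_j<1/2$, so we may define $\mu_j$ as $p_j$ conditioned on that ball. Then $\mathrm{TV}(\mu_j,p_j)=\epsilon_j$, and the triangle inequality for $h$ gives $h^2(W\mu_j,\nu)\le g_j<\lambda$.

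Choose a maximal family of good values whose centers are pairwise more than $2r$ apart. Their balls are disjoint, so their distributions $\mu_j$ form a code with leakage less than $\lambda$. Since $\lambda\le\lambda_W(N)$, the family has at most $N-1$ members.

By maximality, every good center is within $2r$ of a chosen center. By Eq. (4) and Markov's inequality, $s$ is therefore within $3r$ of a chosen center, except with probability $\delta+(2\delta+I(J;y))/\lambda$.

If $s$ is within $3r$ of a chosen center $s'$, replace row $s$ of $P$ by $p(s)Z^{s'}$. Replace every other row by zero. The new matrix has rank at most $N-1$. As $\lambda\le1$, its distance from $P$ is at most
$$3r+3\delta/\lambda+I(J;y)/\lambda=\tfrac14+I(J;y)/\lambda.\qquad\square$$

**Lemma 3 (one window halves any residual).** Let $N,\lambda,L$ be as in Theorem 2. For every real $S\times S$ matrix $E$ and every policy,
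$$\sum_{|w|=L}\pi(w)\,e_{N-1}(M_wE)\le\tfrac12\|E\|.$$

*Proof of Lemma 3.* We may assume $\|E\|=1$. Let $b(u)$ be the norm of row $u$ of $E$. Then $E=\operatorname{diag}(b)Q$, where each row of $Q$ has norm at most one. Start the process from the distribution $b$, and take $m$ from Lemma 2.

Put $\Lambda=\ln(2S/\lambda)$. The bound of Lemma 1 is $O(\Lambda^5+\Lambda^3\ln L)$. This is at most $\lambda L/4$ when the constant in the definition of $L$ is large enough. Hence $I(J_t;y_t\mid F_t)\le\lambda/4$ for some $t\le L$.

For $|w|=t-1$, entry $(s,u)$ of $\pi(w)M_w\operatorname{diag}(b)$ equals $\Pr(F_t=w,s_t=s,U=u)$. Apply Lemma 2 conditionally on $F_t=w$ and average over $w$:
$$\sum_{|w|=t-1}\pi(w)\,e_{N-1}\big(M_w\operatorname{diag}(b)\big)\le\tfrac14+\tfrac14 .$$
Multiplying on the right by $Q$ increases neither rank nor norm. Multiplying on the left by the transfer matrix of the remaining $L-t+1$ steps does not increase rank. By Eq. (1), it does not increase the summed error either. □

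### A.2. Higher-Order Stability

*Proof of Eq. (2).* We use induction on $n$. For $n=0$, the left side is $e_0(\mathrm{Id})=S$. For $|w|=nL$, write $M_w=\tilde M_w+E_w$, where $\tilde M_w$ is a best approximation of rank at most $n(N-1)$. For a continuation $w'$ of length $L$,
$$e_{(n+1)(N-1)}(M_{w'}M_w)\le e_{N-1}(M_{w'}E_w).$$
Apply Lemma 3 to $E_w$ and to the continuation of $\pi$ after $w$. Then sum over $w$ with weights $\pi(w)$. □

## B. Sufficiency of the Encoder

We first absorb the cue into the sensor.

**Lemma 4.** Let $W^+$ map $(s,c)$ to $(y,c)$ with $y\sim W(\cdot\mid s)$. Then $\operatorname{hid}(W^+)\le7\operatorname{hid}(W)$.

*Proof of Lemma 4.* We may assume $N=\operatorname{hid}(W^+)>4$. Let $\mu_1,\dots,\mu_N,\nu$ attain $\lambda_{W^+}(N)$. Choose a cue value $c$ with $\nu(c)\ge1/2$. Restricted to this cue, the vectors $\sqrt{W^+\mu_j}$ and $\sqrt\nu$ have squared Euclidean distance at most $2/N$. In particular, $\mu_j(c)>0$.

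Let $\alpha_j=1-h^2\big(W\mu_j(\cdot\mid c),\nu(\cdot\mid c)\big)$. This is the cosine of the angle between the two restricted vectors, so their squared distance is at least $\nu(c)(1-\alpha_j^2)$. Hence $1-\alpha_j\le4/N$.

The conditional laws $\mu_j(\cdot\mid c)$ have disjoint supports, so $\lambda_W(N)\le4/N$. It follows that $\operatorname{hid}(W)\ge\lfloor N/4\rfloor$, and thus $N\le4\operatorname{hid}(W)+3$. □

*Proof of Theorem 1(1).* By Lemma 4, we may replace $W$ by $W^+$ and drop the cue from the notation. We use the encoder and parameters of Section 4.3.

**Size.** Let $\ell=\ln(2SH/\varepsilon)$. Then $n=O(\ell)$ and $L=O(\operatorname{hid}(W)\,\ell^5)$. The two blocks take $O(nL\ln(2|\mathcal Y||\mathcal A|))$ bits, and the particle vector takes $O(R\ell)$ bits. This gives the bound on $B$.

**Error of one compression.** Fix a distribution $b$ and a block $w$. Write $M_w=\tilde M+E$ with $\operatorname{rank}\tilde M\le R$ and $\|E\|=e_R(M_w)$. Among the columns of $\tilde M$, choose a basis of maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis, which is the barycentric spanner of Awerbuch & Kleinberg (2008).

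Hence $\tilde Mb=\tilde Mv$ for some $v\in[-1,1]^{\mathcal S}$ with at most $R$ nonzero entries, and $\|M_w(b-v)\|=\|E(b-v)\|\le2\|E\|$. Rounding $v$ costs at most $2^{-n}\|M_w\|$. So the particle vector $v_w$ chosen by the encoder satisfies
$$\|M_w(b-v_w)\|\le2e_R(M_w)+2^{-n}\|M_w\|.$$

For $x\ge0$ and any $x'$, the triangle inequality gives
$$\Big\|\,\|x\|\,\frac{x'_+}{\|x'_+\|}-x\Big\|\le2\|x'_+-x\|\le2\|x'-x\|. \tag{5}$$
If $x'_+=0$, this holds with any distribution in place of the quotient. By Eqs. (1), (2) and (5), for every policy,
$$\sum_w\pi(w)\,\big\|\,\|M_wb\|\operatorname{dec}(w,v_w)-M_wb\,\big\|\le6S\,2^{-n}=:\xi. \tag{6}$$
Our choice of $n$ gives $2H^2\xi\le\varepsilon$.

**Error over an episode.** Let $p_0$ be the initial law, and put $\alpha(\tau)=M_\tau p_0$ for a history $\tau$. Define $\hat\alpha(\tau)$ by the same recursion, with one change: at the end of each block, replace it by its norm times the newly decoded belief.

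This replacement preserves mass, so $\sum_{|\tau|=t}\pi(\tau)\|\hat\alpha(\tau)\|=1$. By Eq. (6), each replacement adds at most $\xi$ to the summed error. By Eq. (1), the other steps add nothing. Therefore, for every policy and every $t<H$,
$$\sum_{|\tau|=t}\pi(\tau)\|\alpha(\tau)-\hat\alpha(\tau)\|\le H\xi. \tag{7}$$
The same bound holds after multiplying both vectors by $\operatorname{diag}W(y\mid\cdot)$ and summing over $y$. By Eq. (5), the expected error of the belief is at most $2H\xi\le\varepsilon$.

**Control.** The value of $\pi$ is
$$\sum_{t=1}^H\ \sum_{|\tau|=t-1}\ \sum_{y,a}\pi(\tau,y,a)\sum_s r_t(s,a)\,W(y\mid s)\,\alpha(\tau)(s).$$
Define the surrogate value by replacing $\alpha$ with $\hat\alpha$. By Eq. (7), the two values differ by at most $H^2\xi$ for every policy.

Whenever $\hat\alpha(\tau)\ne0$, its normalization is a function of the time and the latent state. The latent state is updated deterministically from $(y,a)$. So the surrogate value is the value of $\pi$ in a finite MDP with states $(t,\hat s_t,y_t)$. An optimal Markov policy of this MDP is a $B$-bit controller, and it is $2H^2\xi$-optimal in the true task.

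The MDP can be built by exhaustive search over particle vectors and solved by dynamic programming. Both steps use exact rational arithmetic and take time $2^{O(B)}\operatorname{poly}(\text{input length})$. □

## C. Lower Bounds

Fix an $N$-code with $h^2(W\mu_j,\nu)\le\lambda$ for all $j$. In a *coded task*, a label $j_t$ and the cue evolve by a kernel of $(j_t,c_t,a_t)$. The state $s_t$ is drawn afresh from $\mu_{j_t}$, and rewards depend only on $(t,j_t,a_t)$. The supports are disjoint, so $j_t$ is a function of $s_t$ and this is a valid task. Its *blind version* draws each $y_t$ independently from $\nu$.

**Lemma 5.** For any policy or controller, the laws of the labels, cues, observations, latent states and actions in a coded task and in its blind version are within total variation $\sqrt{2H\lambda}$.

*Proof of Lemma 5.* The two laws factor into the same kernels, except for the $H$ observation kernels. Each pair of these has affinity $1-h^2\ge1-\lambda$. Summing the square root of the product of the two laws, from the last variable to the first, gives affinity at least $(1-\lambda)^H$. Hence $h^2\le H\lambda$. □

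*Proof of Theorem 1(2).* Take an $N$-code with $\lambda=1/N$, and a power of two $n$ with $N/800<n\le N/400$. Use $2n$ codewords, labeled by $(i,g)\in[n]\times\{0,1\}$. The task has three phases.

1. The initial label is $(i,0)$ with $i$ uniform. The cues $c_1,\dots,c_n$ are independent fair bits. After step $i$, the label becomes $(i,c_i)$.
2. The next $\log_2n$ cues spell out $i$.
3. In one final step, with cue $0$, the action $a\in\{0,1\}$ earns reward $\mathbf 1[a=g]$.

The horizon is at most $2n$, and a policy that remembers all cues has value $1$. By Lemma 5, a controller with value at least $3/4$ has value at least $0.65$ in the blind version.

In the blind version, $(c_1,\dots,c_n,\hat s_{n+1})$ is independent of $i$. After step $n$, the controller sees only $i$ and independent noise. The cues are independent, so $\sum_{i}I(c_i;\hat s_{n+1})\le B\ln2$. By the inequalities of Pinsker and Jensen, the value is at most
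$$\frac12+\frac1n\sum_{i=1}^n\sqrt{\frac{I(c_i;\hat s_{n+1})}2}\le\frac12+\sqrt{\frac{B\ln2}{2n}}.$$
Hence $B\ge n/16\ge N/12800$. □

*Proof of Theorem 1(3).* We use the quasilinear PCP theorem (Dinur, 2007). It gives a constant $\delta_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $n\operatorname{polylog}n$ clauses. Satisfiable formulas remain satisfiable. In the image of an unsatisfiable formula, no assignment satisfies more than a $1-\delta_0$ fraction of the clauses.

Take an $N$-code with leakage at most $1/N$. Round each codeword inside its support to rationals of $O(\ln S)$ bits, moving it by at most $1/N$ in total variation. The leakage is now at most $4/N$. Choose $n=N/\operatorname{polylog}N$ so that the image formula has at most $\delta_0^2N/128-1$ variables and at most that many clauses.

Build a coded task whose labels are the clauses and one label "satisfied". The initial label is a uniform clause, and the cue is constant. Action $a_t$ sets variable $t$, and the label becomes "satisfied" if this satisfies the clause. After the last variable, the reward is $1$ if the label is "satisfied".

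If the formula is satisfiable, the optimal value is $1$. Suppose it is not. In the blind version, the actions are independent of the initial clause, so every policy has value at most $1-\delta_0$. By Lemma 5, the true optimal value is at most $1-\delta_0+\sqrt{8H/N}\le1-3\delta_0/4$.

Accuracy $\varepsilon_0=\delta_0/4$ separates the two cases. With the code hard-wired, the reduction has circuits of size $S^{O(1)}$. Non-uniform ETH therefore forces the planning circuit to have size at least $2^{cn}-S^{O(1)}$. □

*Proof of Eq. (3).* Take an optimal $N$-code, and let the dynamics keep the label fixed and resample the state. Let $P$ have columns $\mu_j/N$, and let $Q(j,s)=\mathbf 1[s\in\operatorname{supp}\mu_j]$. The map $X\mapsto QXP$ increases neither rank nor norm, and
$$QM_wP=\tfrac1N\operatorname{diag}\big((W\mu_j)^{\otimes k}(w)\big)_{j\le N}.$$
The norm $\|\cdot\|$ dominates the nuclear norm, so $e_R(\mathrm{Id}_N)\ge N-R$. Thus
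$$e_R(M_w)\ge\Big(1-\frac RN\Big)\nu^{\otimes k}(w)-\frac1N\sum_j\big|(W\mu_j)^{\otimes k}(w)-\nu^{\otimes k}(w)\big|.$$
Sum over $w$ and use $\|(W\mu_j)^{\otimes k}-\nu^{\otimes k}\|\le\sqrt{8k\lambda_W(N)}$. □

## D. Derivations in Detail

For a code $\mu_1,\dots,\mu_N$, write $P_j=W\mu_j$.

### D.1. Redundant and Observable Views (Theorem 4)

**Part 1.** Let $N\ge2K$. If $y$ is compatible with at most $K$ states, the vector $(\sqrt{P_j(y)})_{j\le N}$ has at most $K$ nonzero entries. By Cauchy–Schwarz, its squared distance from any constant vector is at least $(1-K/N)\sum_jP_j(y)$. Summing over these $y$ gives $2\sum_jh^2(P_j,\nu)\ge Np/2$. Hence $\lambda_W(N)\ge p/4$.

**Part 2.** Suppose $N=\operatorname{hid}(W)\ge2$, and take a code with $h^2(P_j,\nu)\le1/N$. Let $n=\lfloor N/2\rfloor$. For signs $\epsilon_1,\dots,\epsilon_n$, put $x=\sum_i\epsilon_i(\mu_{2i-1}-\mu_{2i})$. This is $n$ times a difference of distributions with disjoint supports, so $\|Wx\|\ge2n\gamma$.

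On the other hand, write
$$P_j-\nu=\big(\sqrt{P_j}-\sqrt\nu\big)^2+2\sqrt\nu\,\big(\sqrt{P_j}-\sqrt\nu\big).$$
The first term has norm at most $2/N$. By Cauchy–Schwarz,
$$\|Wx\|\le2+2\,\Big\|\sum_i\epsilon_i\big(\sqrt{P_{2i-1}}-\sqrt{P_{2i}}\big)\Big\|_2 .$$
For random signs, the last norm has mean square at most $8n/N\le4$. So some choice of signs gives $\|Wx\|\le6$. Therefore $N\le2n+1\le7/\gamma$. □

### D.2. Missing Coordinates (Theorem 3)

**Upper bound.** Since $\Phi\ge1$, we may assume $N=\operatorname{hid}(W)\ge2$. Choose $r\ge1$ with $2q^{r-1}\le N<2q^r$. An observation with $k<r$ is compatible with at most $q^{r-1}$ states. Theorem 4(1) gives $\Pr(k<r)\le4\lambda_W(N)\le4/N$. Hence $\Phi\ge N/4$.

**Coset codes.** For a surjective matrix $G\in\mathbb F_q^{r\times V}$, let $\mu_j$ be uniform on $\{s:Gs=j\}$. Let $\nu$ be the law of the observation for a uniform state. If the columns of $G$ at the missing views span $\mathbb F_q^r$, then the visible symbols are uniform under every $\mu_j$. So $\lambda_W(q^r)$ is at most the probability that these columns fail to span. If $G$ is not surjective, that probability is one and the bound is trivial.

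For $q\ge V$, a Vandermonde matrix gives $\lambda_W(q^r)\le\Pr(k<r)$. Since $\lambda_W$ is nondecreasing, this proves part 1.

For general $q$, choose $G$ uniformly at random. A union bound over nonzero linear functionals gives, for every $\beta\in[0,1]$,
$$\lambda_W(q^r)\le\mathbb E\min\{1,q^{r-k}\}\le q^{\beta r}\,\mathbb Eq^{-\beta k}. \tag{8}$$

**Independent missing views.** The function $x\mapsto D(x\|\eta)-x\ln q$ decreases from a positive to a negative value on $[0,\eta]$, so $\rho$ is well defined.

If $r<\rho V+1$, then $q^r\le qe^{\theta V}$. Otherwise, the usual binomial estimate gives
$$\Pr(k<r)\ge\Pr(k=\lfloor\rho V\rfloor)\ge e^{-\theta V}/O_{q,\eta}(V).$$
This bounds $\Phi$ and proves the upper bound in part 2.

Now $\mathbb Eq^{-\beta k}=(1-\eta+\eta q^{-\beta})^V$. With $\beta=1$ and $r=\lfloor\theta_0V/\ln q\rfloor$, Eq. (8) is at most $q^{-r}$. Thus $\operatorname{hid}(W)\ge e^{\theta_0V}/q$.

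For the matching bound, we use the identity
$$q^{\beta x}(1-\eta+\eta q^{-\beta})=e^{-D(x\|\eta)}\qquad\text{when}\qquad q^\beta=\frac{\eta(1-x)}{x(1-\eta)}. \tag{9}$$
Take $x=\rho$, so that $\beta>0$, and take $r=\lfloor\rho V\rfloor$. If $\beta\le1$, then Eq. (8) is at most $e^{-\theta V}\le q^{-r}$, which gives $\operatorname{hid}(W)\ge e^{\theta V}/q$.

It remains to check that $\beta\le1$. Put $u=\eta(1-1/q)$. In Eq. (9), the value $\beta=1$ corresponds to $x_1=u/((q-1)(1-u))$. We need $\rho\ge x_1$, that is, $D(x_1\|\eta)\ge x_1\ln q$. By Eq. (9), this reads
$$-(1-u)\ln(1-u)\ge\frac{2u\ln q}{q-1}.$$
For $u\le\frac12$, the left side is at least $u\ln2$ by concavity. For $q\ge7$, the right side is at most $u\ln2$ because $q^2\le2^{q-1}$. □

### D.3. One View at a Time (Theorem 5)

Let $2\le N\le S$. The two smallest supports in an $N$-code, say those of $\mu_1$ and $\mu_2$, have at most $2S/N$ points in total. So $x=\mu_1-\mu_2$ satisfies $\|x\|_2^2\ge2N/S$. Given that view $i$ is available, the two observation laws have total variation $|\langle f_i,x\rangle|/2$. For an optimal code,
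$$4\lambda_W(N)\ge h^2(P_1,P_2)\ge\frac1{8V}\sum_i\langle f_i,x\rangle^2\ge\frac{\sigma^2N}{4S}.$$
Hence $\operatorname{hid}(W)\le4\sqrt S/\sigma$. This also covers $\operatorname{hid}(W)=1$, since $\sigma\le1$.

For parities, Parseval's identity gives $\sigma=1$. Let the codewords fix the first $\lfloor d/2\rfloor$ bits and be uniform on the rest, so that $N=2^{\lfloor d/2\rfloor}$. Let $\nu$ be the law of the observation for a uniform state. Only a parity supported on the fixed bits can distinguish $P_j$ from $\nu$. Such a parity is chosen with probability $N/S\le1/N$. Therefore $\operatorname{hid}(W)\ge N\ge\sqrt{S/2}$. □

## E. Limits

The characterization is over worst-case, time-dependent dynamics, and a particular system may need much less memory. The encoder uses the true model, and we do not address how to learn it. The cue in Theorem 1(2) cannot be removed: a sensor that shows nothing has hiding number $S$, yet without a cue the agent has nothing to remember.

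We have not optimized the logarithmic factors. Theorem 3(2) also does not determine the exponent for all $q$ and $\eta$. For binary views and $\eta=\frac12$, it places the hiding number between $2^{0.207V}$ and $2^{0.228V}$ for large $V$.
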